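# The Data Size Needed for Removing Deceptive Patterns under an Arbitrary Distribution, up to Sharp Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A pattern is a conjunction of conditions on $n$ Boolean variables. In a small data set, a pattern may separate true examples from false ones by accident. Haraguchi, Yagiura, Boros and Ibaraki asked how many examples remove such deceptive patterns, and proposed to read the answer off uniformly random data. We treat this question for $m$ independent examples from an arbitrary distribution, measuring errors additively and over all patterns. Call a vector a *near miss* of a pattern if it violates exactly one of its conditions. We show that an explicit index built from near-miss probabilities determines two quantities within a factor $O(\log n)$. The first is the expected largest error of a pattern frequency, plus $m^{-1/2}$. The second is the minimax excess error over the best pattern, among all learning methods that know the distribution of the vectors. Together with a second explicit index, it determines the data size needed for accuracy $\varepsilon$ within a factor $O(\log^2 n)$, up to constant factors in $\varepsilon$. Neither logarithmic factor can be improved.

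**key words:** *deceptive patterns, frequent item sets, Rademacher averages, probabilistic analysis*

## 1. Introduction

### 1.1 Background

Pattern mining examines exponentially many candidates on one data set, so some of them may look informative only because of sampling error. When examples are expensive, we need to know how many of them make the reported patterns reliable.

Haraguchi et al. [9] formulated this problem for labeled Boolean data. Their hypothesis was that a real data set loses its deceptive patterns at about the size at which a uniformly random data set loses its good patterns. They supported it by experiments. They also proved an upper bound of order $n\log n$ for nearly uniform distributions and fixed thresholds, and left a theoretical study of the hypothesis as future work.

The underlying question is which property of a distribution decides the needed size. We show that, up to logarithmic factors, it is decided by how the probability of a pattern changes when conditions are dropped or added.

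### 1.2 Preliminaries

Let $\mathbf B=\{0,1\}$ and $n\ge2$. A *literal* is one of the $2n$ conditions $x_l=0$ or $x_l=1$. We denote by $A_j\subseteq\mathbf B^n$ the set of vectors that violate a literal $j$.

A *pattern* $r$ is a set of literals, possibly empty or contradictory. Let $A(r)=\bigcup_{j\in r}A_j$. We say that $r$ *appears* in $x$, and write $r(x)=1$, if $x\notin A(r)$. Otherwise $r(x)=0$. For a distribution $P$ on $\mathbf B^n$, let $P(r)$ be the probability that $r$ appears. For a multiset $X$ of vectors, let $f(r,X)$ be the proportion of $X$ in which $r$ appears.

As in [9], a *domain* $(n,\rho,P_1,P_0)$ generates independent examples $(x,\omega)$. The label $\omega$ is 1 (true) with probability $\rho$, and $x$ is drawn from $P_\omega$. An $(m_1,m_0)$-*data set* consists of $m_1$ true examples $X_1$ and $m_0$ false examples $X_0$. An $(a_1,a_0)$-*pattern* satisfies $f(r,X_1)\ge a_1$ and $f(r,X_0)\le a_0$.

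We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

### 1.3 Description of Problems and Results

Fix a distribution $P$. In the domain $(n,1/2,P,P)$ the labels carry no information, so every $(a_1,a_0)$-pattern with $a_1>a_0$ is deceptive. For an $(m,m)$-data set from this domain, define

$$G_m=\mathbf E\max_r\,\bigl(f(r,X_1)-f(r,X_0)\bigr),\qquad \Delta_m=\mathbf E\max_r|f(r,X_1)-P(r)|.$$

Thus $G_m$ is the expected largest gap $a_1-a_0$ reached by chance. We define the *needed data size* by

$$M^*(\varepsilon)=\min\{m: G_m+m^{-1/2}\le\varepsilon\}.$$

The term $m^{-1/2}$ is the order of the sampling error of one fixed pattern. It affects only constants if some pattern has probability between $0.1$ and $0.9$.

This size also applies to domains with structure. Suppose that $m_1$ and $m_0$ reach the values of $M^*(\varepsilon)$ for $P_1$ and $P_0$, respectively. By Lemma 1 below and Markov's inequality, with probability at least $0.9$ every $(a_1,a_0)$-pattern then satisfies $P_1(r)\ge a_1-40\varepsilon$ and $P_0(r)\le a_0+40\varepsilon$.

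We also ask whether another method could do much better than comparing frequencies. For a Boolean function $g$, let $\mathrm{err}(g)=\Pr(g(x)\ne\omega)$, and define

$$\Lambda_m=\inf_{\hat g}\ \sup\ \Bigl(\mathbf E\,\mathrm{err}(\hat g)-\min_r\mathrm{err}(r)\Bigr).$$

The supremum is over all domains with $\rho P_1+(1-\rho)P_0=P$. The infimum is over all procedures that produce a Boolean function $\hat g$ from $m$ examples. They may know $P$, be randomized and take unlimited time.

We now define our indices. For $j\in r$, the set of *near misses of $r$ at $j$* is $N_j(r)=A_j\setminus A(r\setminus\{j\})$. Let $p_j(r)=P(N_j(r))$, and define the *near-miss index*

$$\nu_m=\max_r\sum_{j\in r}\min\Bigl\{p_j(r),\sqrt{p_j(r)/m}\Bigr\}. \tag{1}$$

The second index is the largest probability that a pattern can lose to literals that each remove at most $1/m$ from it:

$$\mu_m=\max_rP(\Gamma_m(r)),\qquad \Gamma_m(r)=\bigcup_{j:\ P(A_j\setminus A(r))\le1/m}\bigl(A_j\setminus A(r)\bigr). \tag{2}$$

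Let $M(\varepsilon)=\min\{m:\nu_m+\mu_m\le\varepsilon\}$. Neither index involves a random sample.

Our main results are Theorems 6 and 7. There is an absolute constant $C$ such that, for all $n\ge2$, $P$, $m$ and $\varepsilon>0$,

$$\nu_m\ \lesssim\ \Lambda_m\ \lesssim\ G_m+m^{-1/2}\ \asymp\ \Delta_m+m^{-1/2}\ \lesssim\ \nu_m\ln n, \tag{3}$$

$$M(C\varepsilon)\ \le\ M^*(\varepsilon)\ \le\ C\,M(\varepsilon/C)\ln^2n. \tag{4}$$

The gap reached on meaningless labels is therefore also a lower bound on the worst-case excess error of every method, within a factor $O(\log n)$.

Section 2 reviews earlier work. We prove the lower bounds in Sect. 3 and the upper bounds in Sect. 4. Section 5 returns to the hypothesis of [9] and shows that (3) and (4) are tight, and Sect. 6 concludes.

## 2. Related Works

Riondato and Upfal [16] and Riondato and Vandin [18] bounded the errors of item set frequencies through VC dimension, and [17] used upper bounds on Rademacher averages. Bounds through VC dimension can be polynomially too large for a particular distribution (see Sect. 5.1). Pellegrina et al. [13] estimate the Rademacher average of a given sample by a branch-and-bound search. Kirsch et al. [12] calibrate support thresholds against independent items. These works control false discoveries, but they do not give a formula with a matching lower bound for each distribution.

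For general classes of sets, learnability under a fixed distribution is governed by metric entropy [2]. Suprema of empirical processes have constant-factor descriptions through optimal chainings and decompositions [20], which must still be constructed for the class at hand. Han [8] obtained matching rates, and the optimality of empirical risk minimization, under power-law entropy assumptions. Without assumptions, empirical frequencies can fail where other estimators succeed [10].

The largest number of nonempty near-miss sets of a pattern is the *non-redundancy* of the family $\{A_j\}$. Brakensiek and Guruswami [4] showed that it governs multiplicative sparsification. The index (1) is a weighted relative of it. To our knowledge, (3) and (4) are new.

Our proofs use several known ideas. Theorem 1 follows Assouad's method [6]. The reduction to short patterns in Theorem 5 resembles the decomposition of Gupta et al. [7], and Lemma 5 is the subsampling argument for unique coverage [5]. Theorem 4 uses chaining with mutual information [1], [19], in the Markov chain form of [21]. It also draws on Maurey's sampling method [14] and on the telescoping of entropies in correlation rounding [15]. The example in Theorem 9 is modeled on diamond graphs [11]. The main new ingredients are the weights of Theorem 3 and the particular chain of Theorem 4.

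## 3. Lower Bounds on the Needed Data Size

### 3.1 Comparison with Random Labels

Draw $x^1,\dots,x^m$ from $P$ and uniform signs $s_1,\dots,s_m\in\{-1,1\}$, all independently. Define

$$Z(g)=\frac1m\sum_{a=1}^ms_ag(x^a),\qquad R_m=\mathbf E\max_r|Z(r)|.$$

Inside $Z$, a set of vectors stands for its indicator function. The quantity $R_m$ is the Rademacher average of the patterns. We first record some standard comparisons.

**Lemma 1:** The sequence $G_m$ is nonincreasing, and

$$\Delta_m/2\le G_m\le2\Delta_m,\qquad \Delta_m/2\le R_m\le2\Delta_m+m^{-1/2},\qquad \Lambda_m\le4R_m.$$

**Proof:** A difference of frequencies on $m+1$ pairs of examples is the average of the differences with one pair omitted. Convexity of the maximum gives $G_{m+1}\le G_m$.

The triangle inequality gives $G_m\le2\Delta_m$. By Jensen's inequality, $G_m$ is at least $\mathbf E\max_r(f(r,X_1)-P(r))$ and at least $\mathbf E\max_r(P(r)-f(r,X_0))$. Both maxima are nonnegative because of the empty pattern. Hence $\Delta_m\le2G_m$.

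The bounds on $R_m$ are the symmetrization inequalities [3], where centering costs at most $\mathbf E|Z(\mathbf B^n)|\le m^{-1/2}$.

Finally, $\mathrm{err}(r)=\rho-\mathbf E[(2\omega-1)r(x)]$. A pattern with the fewest errors on the data has excess error at most twice the largest deviation of the sample means of $(2\omega-1)r(x)$. By symmetrization, this deviation has expectation at most $2R_m$. □

One of the literals $x_1=0$ and $x_1=1$ is violated with probability at least $1/2$. Therefore

$$\nu_m\ge1/(2\sqrt m). \tag{5}$$

### 3.2 Lower Bounds by $\nu_m$ and $\mu_m$

**Theorem 1:** For all $P$ and $m$, we have $\Lambda_m\ge\nu_m/10$.

**Proof:** Let $r$ attain (1), and write $p_j=p_j(r)$. Put $\kappa_j=\frac12\min\{1,(mp_j)^{-1/2}\}$, with $\kappa_j=1/2$ if $p_j=0$. For $\tau\in\{-1,1\}^r$, let $\Pr(\omega=1\mid x)$ be $(1+\tau_j\kappa_j)/2$ on $N_j(r)$, and $1/2$ outside these disjoint sets.

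The pattern $\{j\in r:\tau_j=-1\}$ appears on $N_j(r)$ exactly when $\tau_j=1$. It is therefore optimal among all Boolean functions. Disagreeing with it at $x\in N_j(r)$ adds $\kappa_jP(x)$ to the error.

If $\tau$ and $\tau'$ differ only at $j$, the relative entropy between the two distributions of the data is

$$mp_j\kappa_j\ln\frac{1+\kappa_j}{1-\kappa_j}\le\frac83mp_j\kappa_j^2\le\frac23.$$

By Pinsker's inequality, their total variation distance is at most $1/\sqrt3$. For uniformly random $\tau$, any procedure thus disagrees with the optimal pattern at a given $x\in N_j(r)$ with probability at least $(1-1/\sqrt3)/2>1/5$. Its average excess error is at least $\sum_jp_j\kappa_j/5=\nu_m/10$. □

**Theorem 2:** For all $P$ and $m$, we have $R_m\ge\mu_m/4$.

**Proof:** Let $r_0$ attain (2), and let $\Gamma=\Gamma_m(r_0)$. For each $x\in\Gamma$, fix a literal $j(x)$ violated by $x$ with $P(A_{j(x)}\setminus A(r_0))\le1/m$. Put

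$$r=r_0\cup\{j(x^a):x^a\in\Gamma,\ s_a=-1\}.$$

Passing from $r_0$ to $r$ removes all examples of sign $-1$ in $\Gamma$. Their expected number is $m\mu_m/2$.

For $a\ne b$, the probability that $x^a$ contributes a literal which removes $x^b$, and that $s_b=1$, is at most $\mu_m/(4m)$. The expected number of removed examples of sign $1$ is thus at most $m\mu_m/4$. Since $\mathbf EZ(r_0)=0$, we obtain $\mathbf EZ(r)\ge\mu_m/4$. □

**Corollary 1:** $\ \nu_m+\mu_m\lesssim R_m\asymp G_m+m^{-1/2}\asymp\Delta_m+m^{-1/2}$.

**Proof:** Combine Lemma 1, Theorems 1 and 2, and (5). □

## 4. Upper Bounds on the Needed Data Size

### 4.1 Preliminaries

The proof has three steps. We first put weights on the literals of a pattern, so that a few literals drawn with these weights approximate it. We then bound the Rademacher average of patterns that have such weights. Finally we reduce arbitrary patterns to this case.

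In this section, $Z$ is formed from a signed sample $X$ of size $m'$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in natural units. We use the Donsker–Varadhan inequality [3]: for distributions $\lambda,\lambda'$ and a real function $F$ on a finite set,

$$\mathbf E_\lambda F\le\mathrm{KL}(\lambda\|\lambda')+\ln\mathbf E_{\lambda'}e^F.$$

It gives the following variant of the bound of [19].

**Lemma 2:** Let $Y$ be a finitely valued random variable that determines a function $g_Y:\mathbf B^n\to[-1,1]$. Put $D=\mathbf E\int g_Y^2\,dP$ and $J=I(X;Y)+1$. Then

$$\mathbf E|Z(g_Y)|\le2\sqrt{DJ/m'}+2J/m'.$$

**Proof:** Fix $g$ and $0<\theta\le1$. Since $\cosh z\le1+z^2$ for $|z|\le1$,

$$\mathbf E\exp\Bigl(\theta m'|Z(g)|-\theta^2m'\int g^2dP\Bigr)\le2.$$

Apply the Donsker–Varadhan inequality to the joint law of $(X,Y)$ and the product of its marginals. This gives $\mathbf E|Z(g_Y)|\le\theta D+J/(\theta m')$. Take $\theta=\min\{1,\sqrt{J/(m'D)}\}$, with $\theta=1$ if $D=0$. □

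### 4.2 Weights on the Literals of a Pattern

Fix a nonempty pattern $c$. For $Q\subseteq\mathbf B^n$, define

$$\sigma(Q)=\max_{S\subseteq c}\sum_{j\in S}\sqrt{P(N_j(S)\cap Q)},\qquad \sigma_c=\sigma(\mathbf B^n).$$

**Lemma 3:** Let $S\subseteq c$ and $\delta>0$. If $P(A_j\cap Q)\le\delta$ for all $j\in S$, then $P(A(S)\cap Q)\le4\sigma(Q)\sqrt\delta$.

**Proof:** Put $Q_0=Q$ and $\delta_i=4^{-i}\delta$. Choose $S_i\subseteq S$ to maximize $P(A(S_i)\cap Q_i)-\delta_{i+1}|S_i|$, and let $Q_{i+1}=Q_i\setminus A(S_i)$.

Adding a literal does not improve $S_i$, so $P(A_j\cap Q_{i+1})\le\delta_{i+1}$ for all $j\in S$. Deleting one does not improve it either, so $P(N_j(S_i)\cap Q_i)\ge\delta_{i+1}$ for all $j\in S_i$. Hence $|S_i|\le\sigma(Q)/\sqrt{\delta_{i+1}}$.

Step $i$ therefore removes probability at most $|S_i|\delta_i\le2\sigma(Q)\sqrt{\delta_i}$. These amounts sum to $4\sigma(Q)\sqrt\delta$, while $P(A(S)\cap Q_i)\le|S|\delta_i$ tends to zero. □

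**Lemma 4:** Let $d\ge1$ be real, and let $(Q_u)$ be a finite family of disjoint sets. If every $A_j$ with $j\in c$ meets at most $d$ of them, then $\sum_u\sigma(Q_u)\le4d\,\sigma_c$.

**Proof:** Let $S_u$ attain $\sigma(Q_u)$. Deleting literals with zero terms, we may assume that $A_j$ meets $Q_u$ for every $j\in S_u$.

Select each index $u$ independently with probability $1/(2d)$. Keep a pair $(u,j)$ with $j\in S_u$ if $Q_u$ is selected and $A_j$ meets no other selected set. Each pair is kept with probability at least $1/(4d)$, and a literal belongs to at most one kept pair.

Let $S$ be the set of literals in kept pairs. If $(u,j)$ is kept, every $j'\in S$ for which $A_{j'}$ meets $Q_u$ lies in $S_u$. Thus $N_j(S)\supseteq N_j(S_u)\cap Q_u$. It follows that

$$\sigma_c\ge\mathbf E\sum_{j\in S}\sqrt{p_j(S)}\ge\frac1{4d}\sum_u\sigma(Q_u).\qquad\square$$

For a probability vector $\pi$ on the literals, let $\pi[x]=\sum_{j:\,x\in A_j}\pi(j)$. This is the probability that $x$ violates a literal drawn from $\pi$.

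**Theorem 3:** There is a probability vector $\pi$ with support $c$ such that

$$\int_{A(c)}\frac{dP(x)}{\pi[x]}\lesssim\sigma_c^2\ln n.$$

**Proof:** We may assume $P(A(c))>0$. Choose a probability vector $\lambda$ on $c$ that minimizes

$$V=\int_{A(c)}\frac{dP}{w},\qquad w(x)=\lambda[x]+\frac1{2n}.$$

The derivative in the direction from $\lambda$ to the unit vector at $j\in c$ is nonnegative. Hence

$$\int_{A_j}\frac{dP}{w^2}\le\int_{A(c)}\frac{\lambda[x]}{w(x)^2}\,dP(x)\le V.$$

For $u=2,1,1/2,\dots$ with $u\ge1/(2n)$, put $Q_u=\{x\in A(c):u/2<w(x)\le u\}$. These sets partition $A(c)$, and their number is $K\le\log_2(2n)+2$. We have

$$\sum_u\frac{P(A_j\cap Q_u)}{u^2}\le V\quad(j\in c),\qquad V\le2\sum_u\frac{P(Q_u)}u. \tag{6}$$

We now delete the sets $Q_u$ in rounds. Let $Q_u^0=Q_u$ and $d_i=4^{-i}K$. We maintain the property that every $A_j$ with $j\in c$ meets at most $d_i$ of the sets $Q_u^i$. It holds for $i=0$.

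If $d_i\ge1$, obtain $Q_u^{i+1}$ from $Q_u^i$ by removing every $A_j$, $j\in c$, such that

$$P(A_j\cap Q_u^i)\le u^2V/d_{i+1}.$$

If $A_j$ meets $Q_u^{i+1}$, then $P(A_j\cap Q_u)/u^2>V/d_{i+1}$. By (6), this happens for at most $d_{i+1}$ indices $u$, so the property is maintained. Lemmas 3 and 4 give

$$\sum_u\frac{P(Q_u^i\setminus Q_u^{i+1})}u\le4\sqrt{\frac V{d_{i+1}}}\sum_u\sigma(Q_u^i)\le32\,\sigma_c\sqrt{Vd_i}.$$

Once $d_i<1$, all the sets $Q_u^i$ are empty, because they lie in $A(c)$. Summing over the rounds and using (6), we get $V\le128\,\sigma_c\sqrt{VK}$. Thus $V\le2^{14}\sigma_c^2K$.

Let $\pi$ be the average of $\lambda$ and the uniform vector on $c$. Then $\pi[x]\ge w(x)/2$ on $A(c)$, so the required integral is at most $2V$. □

### 4.3 Probabilistic Analysis of Weighted Patterns

We approximate a pattern by lists of $4,16,64,\dots$ literals. A union bound would charge $\ln 2n$ per literal at each of these levels. In the following construction, the charges per literal add up to $O(\ln n)$ over all levels together.

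**Theorem 4:** Let $\mathcal C$ be a nonempty family of nonempty patterns with at most $L$ literals each. Suppose that every $c\in\mathcal C$ has a probability vector $\pi^c$ with support $c$ such that $\int_{A(c)}dP(x)/\pi^c[x]\le V$. Then

$$\mathbf E\max_{c\in\mathcal C}|Z(A(c))|\lesssim\sqrt{\frac{V\ln n}{m'}}+\frac{L\ln n}{m'}.$$

**Proof:** *Step 1: The chain.* Let $t_i=4^i$, and let $k\ge1$ be the least integer with $t_k\ge L$. Then $t_k\le4L$. Let $\hat c$ be a maximizer, chosen as a function of $X$. Put $Y_{k+1}=\hat c$ and $\pi_{k+1}=\pi^{\hat c}$.

For $i=k,\dots,1$, let $Y_i$ be a list of $t_i$ literals drawn independently from $\pi_{i+1}$, and define

$$\pi_i=\mathbf E[\pi_{i+1}\mid Y_i].$$

The expectation is over all the randomness, including $X$. Let $Y_0$ be the empty list, and $\pi_0=\mathbf E\pi_1$.

Each $\pi_i$ is a function of $Y_i$, so $X,Y_{k+1},Y_k,\dots,Y_0$ is a Markov chain. Consequently,

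$$\mathbf E[\pi_l\mid Y_i]=\pi_i\qquad(l\ge i). \tag{7}$$

Write $W=A(\hat c)$ and $W_i=A(Y_i)$ for $0\le i\le k$. Note that $W_0=\emptyset$.

*Step 2: The information.* Put $H_i=\mathbf EH(\pi_i)\in[0,\ln2n]$. By (7),

$$\mathbf E\,\mathrm{KL}(\pi_l\|\pi_i)=H_i-H_l\ge0\qquad(l\ge i).$$

Let $I_i=I(Y_{i+1};Y_i)$, so that $I_0=0$. For $1\le i\le k$, take a variable $Y'$ that is conditionally independent of $Y_i$ given $Y_{i+1}$, such that $(Y_{i+1},Y')$ has the law of $(Y_{i+1},Y_{i-1})$. The chain rule gives

$$I_i\le I(Y_{i+1};Y')+I(Y_{i+1};Y_i\mid Y').$$

The first term equals $I(Y_{i+1};Y_{i-1})$, which is at most $I_{i-1}$ by data processing.

For the second term, the law of $Y_i$ given $(Y_{i+1},Y')$ is $\pi_{i+1}^{\otimes t_i}$. The conditional mutual information is at most the expected relative entropy of this law with respect to any law determined by $Y'$. We choose $\pi_{i-1}(Y')^{\otimes t_i}$ and obtain

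$$I_i\le I_{i-1}+t_i(H_{i-1}-H_{i+1}).$$

Iterating and summing, we have

$$\sum_{i=1}^k\frac{I_i}{t_i}\le\frac43\sum_{i=1}^k(H_{i-1}-H_{i+1})\le\frac83\ln2n. \tag{8}$$

*Step 3: The approximation errors.* Draw $x$ from $P$ independently of everything else, and put $b_i=\pi_i[x]$. Given $x,Y_{k+1},\dots,Y_{i+1}$, the probability of $x\notin W_i$ is $(1-b_{i+1})^{t_i}$. For $1\le i\le k$, define

$$\alpha_i=\mathbf E\bigl[1_W(x)(1-b_{i+1})^{t_i/2}\bigr],\qquad \beta_i=\Pr(x\in W_i\setminus W),$$

$$\gamma_i=\mathbf E\bigl[1_W(x)(1-b_{k+1})^{t_i/2}\bigr],\qquad e_i=\alpha_i+\beta_i.$$

Then $\Pr(x\in W\triangle W_i)\le e_i$. Since $W_k\subseteq W$, we also have $e_k=\gamma_k$.

Let $2\le i\le k$. By (7) and Jensen's inequality conditional on $(Y_i,x)$,

$$\begin{aligned}\alpha_{i-1}&\le\Pr(x\in W\setminus W_i)+\mathbf E\bigl[1_{W_i}(x)(1-b_i)^{t_{i-1}/2}\bigr]\\&\le\alpha_i+\mathbf E\bigl[1_{W_i}(x)(1-b_{k+1})^{t_{i-1}/2}\bigr]\\&\le\alpha_i+\beta_i+\gamma_{i-1}.\end{aligned} \tag{9}$$

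By a union bound and (7),

$$\begin{aligned}\beta_{i-1}&\le\beta_i+\Pr(x\in W_{i-1}\setminus W_i)\\&\le\beta_i+t_{i-1}\mathbf E\bigl[1_{\{x\notin W_i\}}\,b_i\bigr]\\&=\beta_i+t_{i-1}\mathbf E\bigl[1_{\{x\notin W_i\}}\,b_{i+1}\bigr]\\&=\beta_i+\tfrac14\mathbf E\bigl[t_ib_{i+1}(1-b_{i+1})^{t_i}\bigr].\end{aligned} \tag{10}$$

For $0\le b\le1$ and a positive integer $t$, we have both

$$tb(1-b)^t\le(1-b)^{t/2}\qquad\text{and}\qquad tb(1-b)^t\le1-(1-b)^t.$$

The first follows from $tb\,e^{-tb/2}\le1$. The second holds because exactly one success in $t$ trials is no more likely than at least one. Use the first when $x\in W$ and the second when $x\notin W$. The last expectation in (10) is then at most $\alpha_i+\beta_i$.

Adding (9) and (10) gives $e_{i-1}\le\gamma_{i-1}+\frac94e_i$, that is,

$$t_{i-1}e_{i-1}\le t_{i-1}\gamma_{i-1}+\tfrac9{16}\,t_ie_i.$$

Hence $\sum_{i=1}^kt_ie_i\le\frac{16}7\sum_{i=1}^kt_i\gamma_i$. For $b>0$,

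$$\sum_{i\ge1}t_ie^{-t_ib/2}\le\frac43\int_0^\infty e^{-tb/2}dt=\frac8{3b},$$

so the assumption on $\pi^c$ gives $\sum_it_i\gamma_i\le8V/3$. Finally, put $e_0=\Pr(x\in W)$, which is at most $V$ because $\pi^c[x]\le1$. We obtain

$$\sum_{i=0}^kt_ie_i\le8V. \tag{11}$$

*Step 4: Summation.* We decompose

$$1_W=(1_W-1_{W_k})+\sum_{i=1}^k(1_{W_i}-1_{W_{i-1}}).$$

The $i$-th summand is determined by $(Y_i,Y_{i-1})$ and has mean square at most $e_i+e_{i-1}$. By the Markov property, $I(X;Y_i,Y_{i-1})=I(X;Y_i)\le I_i$. By Lemma 2 and the Cauchy–Schwarz inequality, these summands contribute to $\mathbf E|Z(W)|$ at most

$$\frac2{\sqrt{m'}}\Bigl(\sum_{i=1}^kt_i(e_i+e_{i-1})\Bigr)^{1/2}\Bigl(\sum_{i=1}^k\frac{I_i+1}{t_i}\Bigr)^{1/2}+\frac{2t_k}{m'}\sum_{i=1}^k\frac{I_i+1}{t_i}.$$

By (8), (11) and $t_k\le4L$, this has the required order.

The function $1_W-1_{W_k}$ has mean square at most $e_k\le8V/L$, and

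$$I(X;\hat c,Y_k)\le\ln|\mathcal C|\le L\ln(2n+1).$$

Lemma 2 bounds its contribution by the same order. □

### 4.4 Bounds on $R_m$ and $M^*$

**Theorem 5:** For all $P$ and $1\le m\le m'$,

$$R_{m'}\lesssim\mu_m+\nu_m\sqrt{m/m'}\,\ln n.$$

**Proof:** Call a pattern $c$ a *core* if $p_j(c)\ge1/m$ for all $j\in c$. Each literal of a core contributes at least $1/m$ to (1). A core therefore has at most $L=\lceil m\nu_m\rceil$ literals, and $L\le2m\nu_m$ by (5). There are at most $(2n+1)^L$ cores.

Every subset of a core is a core, and for a core every minimum in (1) is attained by the square root. Hence $\sigma_c\le\sqrt m\,\nu_m$. The empty core has $Z(A(c))=0$. Applying Theorems 3 and 4 to the other cores, we get

$$\mathbf E\max_{c\text{ core}}|Z(A(c))|\lesssim\sqrt{\frac{m\nu_m^2\ln^2n}{m'}}+\frac{m\nu_m\ln n}{m'}\lesssim\nu_m\sqrt{\frac m{m'}}\,\ln n. \tag{12}$$

Given any pattern $r$, choose $c\subseteq r$ to minimize $P(c)+|c|/m$. Deleting a literal does not improve $c$, so $c$ is a core. Adding one does not improve it, so $P(A_j\setminus A(c))\le1/m$ for all $j\in r$. Thus $A(r)\setminus A(c)\subseteq\Gamma_m(c)$.

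Let $T_c$ be the number of sample vectors in $\Gamma_m(c)$. Then

$$|Z(r)|\le|Z(\mathbf B^n)|+|Z(A(c))|+T_c/m'. \tag{13}$$

For a fixed core, $T_c$ is binomial and $\mathbf Ee^{T_c}\le e^{(e-1)m'\mu_m}$. By Jensen's inequality,

$$\mathbf E\max_{c\text{ core}}\frac{T_c}{m'}\le(e-1)\mu_m+\frac{L\ln(2n+1)}{m'}.$$

Also $\mathbf E|Z(\mathbf B^n)|\le1/\sqrt{m'}\le2\nu_m\sqrt{m/m'}$. Take the maximum over $r$ in (13), and substitute these bounds and (12). □

**Lemma 5:** $\ \mu_m\lesssim\nu_m\ln n$.

**Proof:** Let $r$ attain (2), and let $S$ be the set of literals $j\notin r$ with $P(A_j\setminus A(r))\le1/m$. Choose $i$ uniformly from $\{0,\dots,\lceil\log_22n\rceil\}$. Form $S'$ by keeping each member of $S$ independently with probability $2^{-i}$.

A vector $x\in\Gamma_m(r)$ violates $d$ literals of $S$ for some $1\le d\le2n$. If $i=\lceil\log_2d\rceil$, exactly one of them is kept with probability at least $1/(2e)$. In that case $x$ is a near miss of $r\cup S'$. Hence some $S'$ satisfies

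$$\sum_{j\in S'}p_j(r\cup S')\gtrsim\mu_m/\ln n.$$

Each summand is at most $1/m$, so it equals the corresponding term of (1). □

We can now prove the two main results.

**Theorem 6:** For all $n\ge2$, $P$ and $m\ge1$,

$$\nu_m/10\le\Lambda_m\le4R_m\lesssim\nu_m\ln n.$$

In particular, (3) holds.

**Proof:** Theorem 1 and Lemma 1 give the first two inequalities. Theorem 5 with $m'=m$ and Lemma 5 give the third. Corollary 1 then yields (3). □

**Theorem 7:** There is an absolute constant $C$ such that, for all $n\ge2$, $P$ and $\varepsilon>0$,

$$M(C\varepsilon)\le M^*(\varepsilon)\le C\,M(\varepsilon/C)\ln^2n.$$

**Proof:** The function $M$ is finite, since $\nu_m\le\sqrt{2n/m}$ and $\mu_m\le2n/m$. Take $m=M(\varepsilon/C)$ and $m'=\lceil m\ln^2(2n)\rceil$. Theorem 5 and Corollary 1 give $G_{m'}+1/\sqrt{m'}\lesssim\varepsilon/C$. For large $C$, this implies $M^*(\varepsilon)\le m'\le Cm\ln^2n$.

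At $m=M^*(\varepsilon)$, Corollary 1 gives $\nu_m+\mu_m\lesssim\varepsilon$. This proves the lower bound. □

Apart from (5), the proofs use no relation among the sets $A_j$. Thus (3) and (4) also hold for item sets, where only the literals $x_l=1$ are allowed, if $m^{-1/2}$ is added to $\nu_m$ and $\Lambda_m$.

## 5. Studies on Particular Domains

### 5.1 The Random Domain and the Hypothesis

Let $P$ be uniform. A consistent pattern with $k$ literals has $p_j(r)=2^{-k}$, and a contradictory pattern has at most two nonempty near-miss sets. Hence $\nu_m\le2/\sqrt m$. A literal that removes positive probability from a pattern removes at least half of it, so $\mu_m\le2/m$. Therefore $M(\varepsilon)\asymp\varepsilon^{-2}$ for $\varepsilon\le1$. By (5), no distribution has a smaller order.

Theorem 7 now shows when the hypothesis of [9] is valid for $M^*$. Up to powers of $\log n$ and constant factors in $\varepsilon$, the size for the random domain is always necessary. It is sufficient exactly when $M(\varepsilon)$ is of order $\varepsilon^{-2}$.

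This condition can fail badly. Let $P$ be uniform on the $n$ vectors with exactly one zero. The pattern of all literals $x_l=1$ gives $\nu_m\ge\min\{1,\sqrt{n/m}\}$. On the other hand, $R_m\le\sum_x\mathbf E|Z(\{x\})|\le\min\{1,\sqrt{n/m}\}$. Thus $M^*(\varepsilon)\asymp M(\varepsilon)\asymp n/\varepsilon^2$ for $\varepsilon$ below an absolute constant. This also shows that the lower ends of (3) and (4) are attained.

Finally, give each of these $n$ vectors probability $n^{-2}$, give the remaining probability to the all-one vector, and let $m=n^2$. Then $\nu_m\asymp R_m\asymp1/n$. The patterns have VC dimension of order $n$ on a typical sample, so the usual bound through VC dimension has order $1/\sqrt n$.

### 5.2 Tightness of the Logarithmic Factors

The factor $\ln n$ in (3) can occur between $\Lambda_m$ and $R_m$ themselves. No other index in place of $\nu_m$ could reduce it.

**Theorem 8:** For infinitely many $n$, there are $P$ and $m$ with $R_m\ge1/8$ and $\Lambda_m\lesssim1/\ln n$.

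**Proof:** Let $K\ge2$, $m=K^3$ and $n=2^Km$, so that $\ln n\asymp K$. To draw $x$, choose $i$ uniformly from $\{1,\dots,K\}$. Then set each coordinate to 0 independently with probability $q_i=2^{-i}/m$, and to 1 otherwise.

Call the literals $x_l=1$ positive. Each is violated with probability at most $1/m$, and at least one is violated with probability at least $1-1/e$. Thus $\mu_m\ge1/2$, and Theorem 2 gives $R_m\ge1/8$.

Consider two patterns consisting of $t$ and $t'$ positive literals, where $1\le t\le t'\le2t$. They disagree with probability at most

$$\frac1K\sum_{i=1}^K\min\{3tq_i,\,2e^{-tq_i}\}\lesssim\frac1K.$$

A pattern with a nonpositive literal appears with probability at most $1/m$.

Form a list of the empty pattern, one contradictory pattern, and one pattern of $t$ positive literals for each power of two $t\le n$. The list has $O(K)$ members, and every pattern disagrees with some member with probability $O(1/K)$. By Hoeffding's inequality, the member with the fewest errors on the data has expected excess error $O(1/K+\sqrt{(\ln K)/m})=O(1/K)$. □

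**Theorem 9:** For every $n=8^K$ with $K\ge1$, there is $P$ such that, for all $0<\varepsilon\le4^{-K}$,

$$M(\varepsilon)\lesssim\varepsilon^{-2}\qquad\text{and}\qquad M^*(\varepsilon)\gtrsim\varepsilon^{-2}\ln^2n.$$

**Proof:** We define a system $\mathcal H_K$ of weighted points with a list of $8^K$ sets. The system $\mathcal H_0$ has no points and the single set $\emptyset$.

The system $\mathcal H_K$ has a *root* of weight 1 and eight disjoint copies of $\mathcal H_{K-1}$, with their weights divided by 16. Four copies are called lower and four upper. The *lower sets* are the sets of the lower copies. The *upper sets* are the sets of the upper copies, each enlarged by the root and all points of the lower copies.

Every list contains $\emptyset$, and the total weight lies in $[1,2]$ for $K\ge1$. Draw a point with probability proportional to its weight, and put $x_l=0$ exactly when it lies in the $l$-th set. This defines $P$. For $0\le d<K$, there are $8^d$ points at depth $d$, each of probability at least $16^{-d}/2$.

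Let $m\ge16^K$. Every point has probability greater than $1/m$, so $\mu_m=0$.

We next bound $\nu_m$. In a sublist, call a point *private* to a set if no other member contains it. Let $y_K$ be the maximum, over sublists, of the sum of the square roots of the private weights of the members. There are three cases.

- With no upper set, the sum is at most $4\cdot y_{K-1}/4=y_{K-1}$.
- With exactly one upper set, the lower sets have no private points, and the sum is at most $\sqrt2$.
- With more upper sets, only points of the upper copies can be private, and the sum is at most $y_{K-1}$.

Thus $y_K\le\sqrt2$. The literals $x_l=1$ of any pattern $r$ therefore contribute at most $\sqrt2$ to $\sum_j\sqrt{p_j(r)}$.

For the literals $x_l=0$, we claim that among any three listed sets, one contains the intersection of the other two. If both types occur, an upper set contains a lower one. If the three have the same type and two come from different copies, the intersection of these two lies in every set of that type. If all three come from one copy, we use induction.

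By the claim, at most two literals $x_l=0$ of a pattern have near misses of positive probability. Hence $\nu_m\le4/\sqrt m$, and $M(\varepsilon)\lesssim\varepsilon^{-2}$.

It remains to bound $R_m$ from below. Regard the sample as $m$ signed points, and let $Z(v)$ be the sum of the signs at a point $v$, divided by $m$. Call $v$ *on* if $Z(v)>0$ and *off* if $Z(v)<0$, breaking ties by independent fair coins. Given the sampled points, the variables $Z(v)$ are independent and symmetric, and the states are independent and fair.

Build a set $W$ by starting at the root. If it is on, take it and all points of its lower copies, and continue in the four upper copies. If it is off, continue in the four lower copies. By induction $W$ is a union of listed sets, so it is the set of points violating some pattern $r$.

Given the sampled points, a point $v$ at depth $d$ is visited with probability $2^{-d}$, independently of $Z(v)$. If visited, it contributes $\max\{Z(v),0\}$ to $Z(W)$. Otherwise its membership in $W$ is decided by other points, and its expected contribution is zero.

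If $v$ has probability $p\ge1/m$, then $mZ(v)$ has second moment $mp$ and fourth moment at most $4(mp)^2$. Hölder's inequality gives $\mathbf E|Z(v)|\ge\frac12\sqrt{p/m}$. Since $\mathbf EZ(r)=-\mathbf EZ(W)$,

$$R_m\ge\mathbf EZ(W)\ge\sum_{d=0}^{K-1}8^d\,2^{-d}\cdot\frac14\sqrt{\frac{16^{-d}}{2m}}=\frac K{4\sqrt{2m}}.$$

Finally, $M^*(\varepsilon)\ge\varepsilon^{-2}\ge16^K$ by definition. Applying the last bound and Corollary 1 at $m=M^*(\varepsilon)$, we get $M^*(\varepsilon)\gtrsim K^2/\varepsilon^2$. □

## 6. Conclusion

We studied the data size needed for removing deceptive patterns when the examples are independent and their distribution is arbitrary. The near-miss index determines the expected largest frequency error, plus $m^{-1/2}$, and the minimax excess error within a factor $O(\log n)$. Together with $\mu_m$, it determines the needed size within a factor $O(\log^2n)$, up to constant factors in the accuracy. Both factors are attained. The uniform distribution has the smallest possible order of these indices, so it can underestimate the needed size by a factor nearly linear in $n$.

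Our results concern additive errors over all thresholds at once. A corresponding formula for a single pair $(a_1,a_0)$, particularly when $a_1$ tends to zero, remains open. We also do not claim that the maxima in (1) and (2) can be computed efficiently.
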